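# A short proof of consistency and rates for the weighted discrepancy principle in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik (2024) established consistency and convergence rates for spectral filter estimators tuned by a weighted discrepancy principle in Poisson inverse problems with compact, injective operators. We derive both assertions from one elementary inequality. Let the residuals be smoothed with exponent $\gamma>-1$ and let the weighted noise have finite total variance. Let the regularizing filter be $\gamma$-bounded, left-continuous in its parameter, and of qualification at least $\nu+\gamma+1$. Then, for every fixed signal satisfying a source condition of order $\nu\ge0$, the squared error is $o_P(n^{-\nu/(\nu+\gamma+1)})$. Consistency is the case $\nu=0$ and needs no separate argument. The proof uses Campbell's formulas, the scalar law of large numbers and dominated convergence. It also replaces $\mathcal O_P$ by $o_P$ in the original theorem and weakens its assumptions on the filter.

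*Key words and phrases.* Discrepancy principle, Poisson inverse problems, spectral filters, regularization.

## 1. Introduction

Consider a compact, injective linear operator $\mathcal K$ from a real Hilbert space $H_1$ to $H_2=L^2(\mathcal Y,\mu_Y)$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\dots>0$ and its orthonormal singular elements by $v_i$ and $u_i$, so that $\mathcal Kv_i=\sigma_iu_i$ and $\mathcal K^*u_i=\sigma_iv_i$. By injectivity, the $v_i$ form a basis of $H_1$. An unknown $f\in H_1$ is therefore determined by its coefficients $\mu_i:=\langle f,v_i\rangle$.

In a Poisson inverse problem, $g=\mathcal Kf$ is nonnegative and integrable. The data are the points $Y_1,\dots,Y_{N_n}$ of a Poisson process $\Pi_{ng}$ with intensity $ng$ with respect to $\mu_Y$, where $n\in\mathbb N$ is known and tends to infinity. Put
$$
Z_i:=\frac1n\sum_{j=1}^{N_n}u_i(Y_j),\qquad \langle g,u_i^2\rangle:=\int gu_i^2\,\mathrm d\mu_Y .
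$$
Campbell's formulas (see Last and Penrose, 2018) state that $\int\phi\,\mathrm d\Pi_{ng}$ has mean $n\int\phi g\,\mathrm d\mu_Y$ if $\phi\ge0$ or $\phi g$ is integrable. In the latter case its variance is $n\int\phi^2g\,\mathrm d\mu_Y$. Hence
$$
E(Z_i)=\sigma_i\mu_i,\qquad \operatorname{Var}(Z_i)=\langle g,u_i^2\rangle/n. \tag{1.1}
$$

The discrepancy principle (DP) selects the strongest regularization whose residual is compatible with the noise level. For its deterministic theory, see Vainikko (1982) and Engl et al. (1996), and for general source conditions, Nair et al. (2003) and Mathé (2006). Random noise often has infinite norm, and the residual is then weighted first, as in Blanchard and Mathé (2012), Stankewitz (2020) and Jahn (2021). For Poisson data, Mika and Szkutnik (2021) weighted it with $\mathcal K^*$. Szkutnik (2024) allowed the weight $(\mathcal K\mathcal K^*)^{\gamma/2}$. His Theorem 2.3 gives consistency and, under a source condition of order $\nu$, the bound $\mathcal O_P(n^{-\nu/(\nu+\gamma+1)})$ for the squared error. Its precise statement is Corollary 2.4 below.

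The proof in Szkutnik (2024) has the same design as the analysis of repeated measurements by Harrach et al. (2020), and it treats the two assertions separately. The rate comes from an interpolation inequality and a central limit theorem in Hilbert space. Consistency requires a second argument, which distinguishes finite from infinite expansions of $f$. In the infinite case it shows that the selected parameter tends to zero, and it constructs an auxiliary function to show that this happens slowly enough.

The aim of this article is to prove the theorem without any of these devices. Each coefficient of the error can be written in two ways, through the residual or through the filter. We use the first form for large singular values and the second for small ones. The result is a single inequality, (5.5), which holds for all $\nu\ge0$ allowed by the qualification and yields both assertions.

The ingredients have precedents.

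- Our first step bounds the selected parameter from below by showing that one deterministic value passes the discrepancy test. It is taken from Harrach et al. (2020, Lemma 1 and the proof of Theorem 4) and also appears in Szkutnik (2024). Tan and Syrgkanis (2026) use the same pattern for conditional moment models.
- Splitting the spectrum to pass from a weak norm to a strong one is a standard technique. For related transfers in the analysis of DP, see Blanchard et al. (2018) and Celisse and Wahl (2021).
- The improvement from $\mathcal O$ to $o$ for a fixed signal below the saturation index is familiar from the deterministic theory cited above.

Our contribution is to apply the split to the whole error, noise included, at a large multiple of the scale found in the first step. This is what makes a separate consistency proof unnecessary.

Section 2 defines the estimators and states the result. Examples are given in Section 3, and the proofs are compared in Section 4. The proof itself is in Section 5 and uses no result from the papers on DP cited above.

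## 2. Spectral filter estimators

Fix $\gamma>-1$ and $\tau>0$. A family of functions $F_\alpha:(0,\sigma_1^2]\to\mathbb R$, $\alpha>0$, is a *regularizing filter* if $F_\alpha(\lambda)\to1/\lambda$ for each $\lambda$ as $\alpha\to0$, and $|F_\alpha(\lambda)|\le C_R/\lambda$ for all $\alpha$ and $\lambda$. It is *bounded* if $|F_\alpha(\lambda)|\le C_F/\alpha$ for all $\alpha$ and $\lambda$. The associated estimator is
$$
\hat f_\alpha:=\sum_i\sigma_iF_\alpha(\sigma_i^2)Z_i\,v_i .
$$
The following definitions and assumptions are those of Szkutnik (2024).

**Definition 2.1.** A filter is *$\gamma$-bounded* if, for some constant $C_{F,\gamma}$ and all $\alpha$ and $\lambda$,
$$
\lambda^{(1-\gamma)/2}|F_\alpha(\lambda)|\le C_{F,\gamma}\,\alpha^{-(1+\gamma)/2}. \tag{2.1}
$$

**Definition 2.2.** The *qualification* of a filter is the largest $\nu_0\le\infty$ such that, for each finite $p\in(0,\nu_0]$, there is a constant $C_p$ with
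$$
\lambda^{p/2}|1-\lambda F_\alpha(\lambda)|\le C_p\,\alpha^{p/2} \tag{2.2}
$$
for all $\lambda$ and all $\alpha$ in some interval $(0,\alpha_0]$.

Szkutnik (2024) writes the bound involving $C_R$ without the absolute value. This makes no difference for $\gamma$-bounded filters of positive qualification. Indeed, (2.1) bounds $\lambda|F_\alpha(\lambda)|$ uniformly when $\lambda\le\alpha$ or $\alpha>\alpha_0$, and (2.2) does so in the remaining case.

**Assumption 1:** $\beta^2:=\sum_i\sigma_i^{2\gamma}\langle g,u_i^2\rangle<\infty$.

**Assumption 2:** The map $\alpha\mapsto F_\alpha(\lambda)$ is left-continuous for each $\lambda$.

With $w:=\sum_i\sigma_i^{2\gamma}u_i^2$, the squared weighted discrepancy and the estimated noise level are
$$
D_n(\alpha):=\sum_i\sigma_i^{2\gamma}\bigl(1-\sigma_i^2F_\alpha(\sigma_i^2)\bigr)^2Z_i^2,
\qquad
\hat\delta_{n,\gamma}^2:=\frac1{n^2}\sum_{j=1}^{N_n}w(Y_j).
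$$
The weighted DP selects
$$
\alpha_n:=\sup\{\alpha>0: D_n(\alpha)<\tau\hat\delta_{n,\gamma}^2\}. \tag{2.3}
$$
The supremum may be infinite. We then use $F_\infty:=0$, which is the pointwise limit of any $\gamma$-bounded filter as $\alpha\to\infty$. If $\hat\delta_{n,\gamma}=0$, then all $Z_i$ vanish, $\hat f_\alpha=0$ for every $\alpha$, and we put $\alpha_n:=\infty$.

For a $\gamma$-bounded regularizing filter, Assumptions 1 and 2 make these objects well defined. By (1.1), the sequence $(\sigma_i^\gamma Z_i)_i$ is almost surely square summable, so (2.1) gives $\hat f_\alpha\in H_1$. By dominated convergence, $D_n$ is left-continuous on $(0,\infty]$ and tends to zero as $\alpha\to0$. Thus, when $\hat\delta_{n,\gamma}>0$, the set in (2.3) is nonempty and its supremum can be taken over rational $\alpha$. It follows that $\alpha_n$ is measurable and that
$$
D_n(\alpha_n)\le\tau\hat\delta_{n,\gamma}^2 . \tag{2.4}
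$$

Smoothness is described by the source sets
$$
\mathcal F_{\nu,\rho}:=\{(\mathcal K^*\mathcal K)^{\nu/2}h:\ \|h\|\le\rho\},\qquad \nu\ge0,\ \rho>0.
$$
The value $\nu=0$ is allowed, and every $f\in H_1$ lies in some $\mathcal F_{0,\rho}$.

**Theorem 2.3.** *Let $\mathcal K$ be compact and injective, let $\{F_\alpha\}$ be a $\gamma$-bounded regularizing filter with qualification $\nu_0$, and let Assumptions 1 and 2 hold. If $f\in\mathcal F_{\nu,\rho}$ is fixed, where $\nu\ge0$ and $\nu+\gamma+1\le\nu_0$, then*
$$
\|\hat f_{\alpha_n}-f\|^2=o_P\bigl(n^{-\nu/(\nu+\gamma+1)}\bigr)\qquad\text{as } n\to\infty .
$$

Applying this with $\nu=0$, and then with the given $\nu$, we recover the original result.

**Corollary 2.4** (Szkutnik, 2024, Theorem 2.3). *Let $\mathcal K$ be compact and injective. Let the regularizing filter be bounded and $\gamma$-bounded, with $\nu_0>\max\{2,\gamma+1\}$, and let Assumptions 1 and 2 hold. Then $\hat f_{\alpha_n}\to f$ in probability. If moreover $f\in\mathcal F_{\nu,\rho}$ and $\nu+\gamma+1\le\nu_0$, then $\|\hat f_{\alpha_n}-f\|^2=\mathcal O_P(n^{-\nu/(\nu+\gamma+1)})$.*

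Theorem 2.3 shows that boundedness of the filter can be dropped, and that $\nu_0\ge\gamma+1$ suffices for consistency. As in the original, $\tau$ is any positive number and $\mathcal K$ need not be Hilbert–Schmidt.

## 3. Examples

Suppose that $\sigma_i\asymp i^{-b}$ and that $g$ is bounded. Then Assumption 1 holds for $\gamma>1/(2b)$. The truncated SVD filter $F_\alpha(\lambda)=\lambda^{-1}I(\lambda\ge\alpha)$ is $\gamma$-bounded for every $\gamma>-1$, has infinite qualification and satisfies Assumption 2. Theorem 2.3 therefore applies with every $\nu\ge0$. As $\gamma\searrow1/(2b)$, the exponent of the rate approaches $2b\nu/(2b\nu+2b+1)$, the minimax benchmark discussed in Szkutnik (2024). The stereological problems studied there correspond to $b=1$ (Spektor–Lord–Willis) and $b=1/2$ (Wicksell).

The ordinary Tikhonov filter $F_\alpha(\lambda)=1/(\lambda+\alpha)$ has $\nu_0=2$, so it is outside the scope of Corollary 2.4. For $-1<\gamma\le1$ it is $\gamma$-bounded, since $\lambda^{(1-\gamma)/2}\alpha^{(1+\gamma)/2}\le\lambda+\alpha$. For these $\gamma$, under Assumption 1, Theorem 2.3 gives consistency, and it gives the stated rate for $\nu\le1-\gamma$.

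## 4. Discussion and conclusions

The earlier consistency argument bounds the propagated noise by an operator norm. To make this bound vanish, it needs the selected parameter to be of strictly larger order than a critical value. The auxiliary function in Lemma 5.2 of Szkutnik (2024) serves this purpose.

Here a lower bound of exactly the critical order is enough. For large singular values, the error is controlled by the residual, whatever the parameter is. For small singular values, the rescaled noise contributes only a tail of the convergent series in Assumption 1. No upper bound on $\alpha_n$ is required, so signals with finite expansions need no special treatment. The same split replaces the interpolation inequality, and second moments replace the central limit theorem.

Two steps of the published consistency proof carry the exponents of the case $\gamma=1$. First, Lemma 5.2 of that paper rests on the estimate
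$$
\sum_i\bigl(1-\sigma_i^2F_\alpha(\sigma_i^2)\bigr)^2\sigma_i^{2\gamma+2}\mu_i^2=o(\alpha^2),
$$
which can fail for $\gamma<1$. To see this, take truncated SVD with $\sigma_i=2^{-i}$, $\mu_i=1/i$ and $\alpha=2\sigma_k^2$. The $k$-th term divided by $\alpha^2$ equals $4^{k(1-\gamma)}/(4k^2)$, which is unbounded. Second, the last step uses $n\sum_i\sigma_i^2(Z_i-\sigma_i\mu_i)^2=\mathcal O_P(1)$. The bound established there has weights $\sigma_i^{2\gamma}$, and it is weaker when $\gamma>1$. Neither point affects the truth of the theorem, since the proof below covers all $\gamma>-1$.

Like the original, our result concerns convergence in probability for a fixed signal. We claim neither uniformity over $\mathcal F_{\nu,\rho}$ nor convergence of the mean squared error. The latter can fail for DP (Harrach et al., 2020; Szkutnik, 2024).

## 5. Proofs

*Proof of Theorem 2.3.* If $\beta=0$, every $u_i$ vanishes almost everywhere on $\{g>0\}$. Then $\mu_i=0$ and $Z_i=0$ almost surely for all $i$, and the error is zero. So assume $\beta>0$.

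Put $s:=\gamma+1>0$ and write $\mu_i=\sigma_i^\nu h_i$, where $\sum_ih_i^2\le\rho^2$. Define
$$
\xi_i:=\sigma_i^\gamma(Z_i-\sigma_i\mu_i),\qquad
b_i:=\sigma_i^{2\gamma}\langle g,u_i^2\rangle,\qquad
r_i(\alpha):=1-\sigma_i^2F_\alpha(\sigma_i^2).
$$
Then $\sum_ib_i=\beta^2$ and $D_n(\alpha)=\sum_id_i(\alpha)^2$, where $d_i(\alpha):=r_i(\alpha)(\sigma_i^s\mu_i+\xi_i)$.

We need three facts about the noise:
$$
E(\xi_i^2)=b_i/n,\qquad E(\hat\delta_{n,\gamma}^2)=\beta^2/n,\qquad n\hat\delta_{n,\gamma}^2\xrightarrow{P}\beta^2 . \tag{5.1}
$$
The first is (1.1). For the other two, note that $\Pi_{ng}$ is distributed as the sum of $n$ independent copies of $\Pi_g$. Hence $n\hat\delta_{n,\gamma}^2$ is distributed as the average of $n$ independent copies of $\int w\,\mathrm d\Pi_g$. This variable has mean $\int wg\,\mathrm d\mu_Y=\beta^2$, and the law of large numbers applies.

The filter assumptions provide a constant $M$ such that, for all $i$,
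$$
|r_i(\alpha)|\le M,\qquad
\sigma_i^{1-\gamma}|F_\alpha(\sigma_i^2)|\le M\alpha^{-s/2},\qquad
\sigma_i^{\nu+s}|r_i(\alpha)|\le M\alpha^{(\nu+s)/2}. \tag{5.2}
$$
The first two bounds hold for $0<\alpha\le\infty$, and the third for $\alpha\le\alpha_0$.

*Step 1: a lower bound on $\alpha_n$.* Fix $c>0$ with $Mc\rho<\sqrt\tau\,\beta$, and define $t=t_n\to0$ by $t^{\nu+s}=c/\sqrt n$. For large $n$, the triangle inequality and the third bound in (5.2) give
$$
\sqrt{nD_n(t^2)}\le Mc\rho+\Bigl(n\sum_ir_i(t^2)^2\xi_i^2\Bigr)^{1/2}.
$$
The last term has second moment $\sum_ir_i(t^2)^2b_i$. This tends to zero by dominated convergence, because $r_i(t^2)\to0$ for each $i$ and $|r_i(t^2)|\le M$. By (5.1) and the choice of $c$, the events
$$
\Omega_n:=\{D_n(t^2)<\tau\hat\delta_{n,\gamma}^2\}
$$
therefore satisfy $\mathrm P(\Omega_n)\to1$. On $\Omega_n$, definition (2.3) gives $\alpha_n\ge t^2$.

*Step 2: splitting the error.* Since $\sigma_i^\gamma Z_i=\sigma_i^s\mu_i+\xi_i$, the $i$-th coefficient $\sigma_iF_{\alpha_n}(\sigma_i^2)Z_i-\mu_i$ of $\hat f_{\alpha_n}-f$ equals both
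$$
\sigma_i^{-s}\bigl(\xi_i-d_i(\alpha_n)\bigr)
\qquad\text{and}\qquad
\sigma_i^{1-\gamma}F_{\alpha_n}(\sigma_i^2)\,\xi_i-r_i(\alpha_n)\,\sigma_i^\nu h_i . \tag{5.3}
$$
Fix $L>0$. For $\sigma_i>Lt$, use the first form and (2.4). For $\sigma_i\le Lt$, use the second form, (5.2) and $\alpha_n\ge t^2$. On $\Omega_n$ this gives
$$
\|\hat f_{\alpha_n}-f\|^2\le
\frac{2}{(Lt)^{2s}}\Bigl(\sum_i\xi_i^2+\tau\hat\delta_{n,\gamma}^2\Bigr)
+2M^2\sum_{i:\,\sigma_i\le Lt}\Bigl(t^{-2s}\xi_i^2+(Lt)^{2\nu}h_i^2\Bigr). \tag{5.4}
$$
Take expectations, using (5.1) and $1/n=t^{2\nu+2s}/c^2$:
$$
t^{-2\nu}E\Bigl[\|\hat f_{\alpha_n}-f\|^2I(\Omega_n)\Bigr]\le
\frac{2(1+\tau)\beta^2}{c^2L^{2s}}
+2M^2\sum_{i:\,\sigma_i\le Lt}\Bigl(\frac{b_i}{c^2}+L^{2\nu}h_i^2\Bigr). \tag{5.5}
$$
For fixed $L$, the last sum is a tail of a convergent series, and it tends to zero as $n\to\infty$. The left-hand side does not depend on $L$, so letting $L\to\infty$ shows that it tends to zero.

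Finally, $t^{2\nu}=(c^2/n)^{\nu/(\nu+\gamma+1)}$ and $\mathrm P(\Omega_n)\to1$, so Markov's inequality completes the proof. $\square$
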